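\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\dom{\mathsf{dom}}
\newcommand\tw{\mathsf{tw}}
\newcommand\Ch{\mathsf{Ch}}
\newcommand\Eq{\mathsf{Eq}}
\newcommand\Dom{\mathsf{Dom}}
\newcommand\runin[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Datalog Rewriting Beyond Guardedness:\\
Anchored Derivations And Finite-State Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marnette showed that a union of conjunctive queries can be rewritten into standard Datalog under sticky, obliviously terminating, or frontier-guarded tgds. He asked whether bounded treewidth is enough for such a rewriting.

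This paper proves one rewriting theorem that contains the three cases. The query and the rule bodies may be any \emph{finite-state} queries, that is, Datalog queries that are also definable in guarded second-order logic. Guards are replaced by \emph{anchoring}: whenever the query is entailed, it has a derivation that consists of a part of bounded depth and of blocks attached to boundedly many elements each. As applications, we compute Datalog rewritings for pieceful rules, for nearly frontier-guarded tgds and egds with finite-state side conditions, and for frontier-guarded tgds with transitive relations that are not used as guards. In the last case, this lowers the known data complexity of unions of conjunctive queries from coNP to \textsc{Ptime}.

We then answer the treewidth question for constant-free tgds, when the bound may depend only on the treewidth of the database. If all databases have universal models with such a bound, then every finite-state query has a Datalog rewriting. When databases are restricted to an input schema, this implication fails for universal models but holds for the Skolem chase.
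\end{abstract}

\section{Introduction}

A \emph{tuple-generating dependency} (\emph{tgd}), or existential rule, is a formula
$$
\forall \bar x,\bar y\ \ B(\bar x,\bar y)\to\exists\bar z\ H(\bar x,\bar z)
$$
where $B$ and $H$ are conjunctions of atoms. The tuple $\bar x$ is its \emph{frontier}. An \emph{equality-generating dependency} (\emph{egd}) has an equality as its head. A \emph{Datalog rewriting} for a set $\Sigma$ of dependencies and a query $Q$ is a Datalog program that accepts a database $D$ exactly when $D\land\Sigma\models Q$. Such a program answers $Q$ in polynomial time, even if the chase of $D$ is infinite.

Marnette \cite{Mar12} obtained Datalog rewritings for unions of conjunctive queries under (S) sticky tgds, (T) dependencies with a terminating Skolem chase, and (G) \emph{frontier-guarded} tgds, in which one body atom contains the whole frontier. Case (G) is his main result \cite[Theorem 8]{Mar12}, and he calls these tgds guarded. Later work improved the form and the computation of the rewriting for guarded classes \cite{BBC,AOS,BBGKM}. As for its scope, the closest results that we know are the following.

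\runin{Rules:} Gottlob, Rudolph and \v Simkus \cite{GRS} extended (G) to \emph{nearly} frontier-guarded tgds, which add Datalog rules that act only on database elements. Both classes lie inside the \emph{pieceful} sets of Buron, Mugnier and Thomazo \cite{BMT}. Weakly guarded tgds \cite{CGK}, and their combination with acyclicity \cite{KR}, are too expressive for Datalog.

\runin{Recursion:} Conjunctive regular path queries have \textsc{Ptime} data complexity in Horn description logics \cite{ORS}, and under tgds whose guard contains all the body variables \cite{BBMT}. Amarilli, Benedikt, Bourhis and Vanden Boom \cite{ABBV} studied frontier-guarded tgds with transitive relations that are not used as guards. They proved a \textsc{Ptime} bound when every transitive atom of the bodies and of the query is itself covered by a non-transitive atom. Without this restriction their bound is coNP, and it is the only entry of their complexity table with no matching lower bound. For queries expressible in both Datalog and monadic second-order logic, general decidability results are known, without complexity bounds \cite{FLOR}.

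\runin{Treewidth:} Marnette asked whether a rewriting always exists under bounded treewidth. If the bound may depend arbitrarily on the database, weakly guarded tgds give a negative answer \cite{CGK}. For frontier-guarded tgds, however, the bound depends only on the \emph{treewidth} of the database. We consider the question in this form.

\medskip
We extend the scope of Datalog rewriting in the three directions, using two notions.
\begin{itemize}
\item {\bf Finite-State Queries.} These are the Datalog queries that are also definable in guarded second-order logic, a class studied by Bodirsky, Kn\"auer and Rudolph \cite{BKR}. It contains unions of conjunctive (two-way regular path) queries, monadic and frontier-guarded Datalog, and the nested monadically defined queries of \cite{RK}. We allow them both as queries and as rule bodies.
\item {\bf Anchored Derivations.} A derivation is anchored when it consists of a \emph{trunk} of bounded depth and of \emph{blocks}, each attached to boundedly many elements of the database and the trunk. Only frontiers are constrained. The body of a rule may inspect the whole instance.
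\end{itemize}
For example, with $P^+$ denoting the transitive closure of $P$, we can compute a Datalog rewriting of every finite-state query under
$$
\begin{array}{l}
R(x,y),\,P^+(x,u),\,P^+(y,u)\to\exists z\ P(z,x),R(z,y)\\
A(x),\,A(y)\to\exists z\ R(x,z),P(z,y)\\
R(x,y),\,P^+(x,y),\,P^+(y,x)\to x=y.
\end{array}
$$

\subsection*{Structure and Main Contributions}

Section 2 fixes the notation. Rules and queries contain no constants.

\runin{(1)} In Section 3, we prove the main theorem: finite-state rules and a finite-state query have a Datalog rewriting whenever anchored derivations, with fixed bounds, suffice to derive the query. The rewriting is computable from these bounds and a bound on the treewidth of the blocks.

\runin{(2)} In Section 4.1, we compute rewritings for a class that contains the pieceful sets and (T), and in which guarded rules and rules of bounded depth may be mutually recursive. We deduce that the case left open in \cite{ABBV} is \textsc{Ptime}-complete.

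\runin{(3)} In Section 4.2, we compute rewritings for nearly frontier-guarded tgds and egds with finite-state side conditions. No separability assumption is made.

\runin{(4)} In Section 5.1, we consider tgds under which every database has a universal model whose treewidth is bounded in terms of the treewidth of the database. We show that they are equivalent to clique-guarded tgds, so that all finite-state queries are rewritable.

\runin{(5)} In Section 5.2, we restrict databases to an input schema. A rewriting then exists as soon as the Skolem chase of one explicit star with $m$ leaves has treewidth below $m$.

\runin{(6)} In Section 5.3, we show that finite-state queries cannot be replaced by all Datalog queries, and that (4) fails over an input schema.

\section{Preliminaries}

\noindent{\bf Instances.} We fix a finite set $\sigma$ of predicates. An \emph{instance} $I$ is a set of atoms, and $\dom(I)$ is the set of its elements. A \emph{database} is a finite instance. Two distinct elements are \emph{adjacent} when they occur in a common atom, and $\tw(I)$ is the treewidth of the resulting graph. We use four standard facts. Every finite clique lies in a bag of any tree decomposition. Taking minors does not increase treewidth. A graph with $n$ vertices and treewidth $w$ has at most $wn$ edges. The graph $K_{m,m}$ has treewidth $m$.

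\runin{Queries.} A \emph{Datalog query} $\varphi$ is a finite set of Datalog rules, whose heads use auxiliary predicates outside $\sigma$, with a goal predicate $G_\varphi$. We write $\varphi(I)$ for the set of goal tuples derived from $I$, and $I\models\varphi$ when a Boolean $\varphi$ holds. Datalog queries are preserved by homomorphisms, and each answer is already an answer on a finite subinstance.

A tuple is \emph{guarded} when its entries are all equal or all occur in one atom. \emph{Guarded second-order logic} (GSO) is second-order logic in which relation variables range over sets of guarded tuples \cite{GHO}. A Datalog query is \emph{finite-state} when a GSO formula defines it on finite instances. Our algorithms receive both the program and the formula.

We need three known facts on finite structures with distinguished elements. For the first two, see \cite{BKR}. The third is Courcelle's theorem \cite{Cou}, since GSO translates into monadic second-order logic over incidence graphs \cite{GHO}.
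\begin{itemize}
\item[(G1)] For a fixed signature, quantifier rank $q$ and number of distinguished elements, there are finitely many rank-$q$ GSO theories. They are defined by the satisfiable members of a computable finite list of sentences.
\item[(G2)] If $A$ and $B$ share exactly the elements $\bar c$, then the rank-$q$ theory of $(A\cup B,\bar c,\bar a,\bar b)$ is determined by those of $(A,\bar c,\bar a)$ and $(B,\bar c,\bar b)$.
\item[(G3)] Given a GSO sentence and $w\in\mathbb N$, it is decidable whether the sentence has a finite model of treewidth at most $w$.
\end{itemize}

\runin{Rules and Semantics.} A \emph{rule} has the form $\rho:\varphi(\bar x)\to\exists\bar z\,H(\bar x,\bar z)$. Its body $\varphi$ is a Datalog query, and its head $H$ is a finite set of $\sigma$-atoms in which every variable of $\bar z$ occurs. The rule is \emph{finite-state} when $\varphi$ is. A tgd is a rule whose body is a conjunctive query and whose head contains all of $\bar x$. An instance $M$ satisfies $\rho$ when for each $\bar a\in\varphi(M)$ there is $\bar c$ with $H(\bar a,\bar c)\subseteq M$.

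For a Boolean query $Q$, we write $D\land\Sigma\models Q$ when $Q$ holds in every model of $\Sigma$, finite or not, into which $D$ has a homomorphism. A \emph{Datalog rewriting} for $(\Sigma,Q)$ is a Boolean Datalog query that holds in a database $D$ iff $D\land\Sigma\models Q$. For a rewriting \emph{over} an input schema $\sigma_0\subseteq\sigma$, this is required only of the databases over $\sigma_0$.

\runin{Chase.} A \emph{derivation} from $D$ is a sequence $D=I_0\subseteq I_1\subseteq\cdots$. Its \emph{step} $s$ picks a rule $\rho$ as above, a tuple $\bar a\in\varphi(I_{s-1})$ and distinct fresh \emph{nulls} $\bar c$, and sets $I_s=I_{s-1}\cup H(\bar a,\bar c)$. The step has \emph{frontier} $\bar a$ and \emph{creates} $\bar c$. Its \emph{elements} are those of $\bar a$ and $\bar c$. Elements of $D$ have \emph{depth} $0$. The depth of a tuple is the largest depth of an entry, or $0$ if it is empty. The depth of a null is one more than that of the frontier that created it. A \emph{derivation of $Q$} is a finite derivation whose result satisfies $Q$.

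A \emph{chase} of $D$ is the union of a derivation that eventually applies every applicable pair $(\rho,\bar a)$. It is a \emph{universal model} of $D$: it contains $D$ and satisfies $\Sigma$, and every homomorphism from $D$ to a model of $\Sigma$ extends to it. The usual proof applies, by the two properties of Datalog queries recalled above. Hence a Datalog query $Q$ has a derivation from $D$ iff $D\land\Sigma\models Q$.

The \emph{Skolem chase} $\Ch(D)$ applies each pair once, and names the null for $z\in\bar z$ by the term $f_{\rho,z}(\bar a)$. The depth of a term is the nesting depth of its function symbols. A homomorphism $D\to D'$ extends by substitution to a homomorphism $\Ch(D)\to\Ch(D')$, which maps steps to steps and preserves depth.

\section{From Anchoring To Datalog}

\subsection{Definition and Statement}

\begin{definition}
Partition the steps of a finite derivation from $D$ into a \emph{trunk} and any number of \emph{blocks}. The \emph{anchors} are the elements of $D$ and the nulls created in the trunk. The derivation is \emph{$(d,k)$-anchored} by this partition when:
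\begin{itemize}
\item the frontier of each trunk step consists of anchors, and all anchors have depth at most $d$;
\item each block has a set of at most $k$ anchors such that every frontier element of a step of the block is in this set or is created in the block.
\end{itemize}
The \emph{width} of a set of steps is the treewidth of the graph that joins any two elements of a common step. An anchored derivation has width at most $w$ when all its blocks do.
\end{definition}

The steps of different blocks may be interleaved, and each block may depend, through rule bodies, on all the others.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a finite set of finite-state rules and $Q$ a Boolean finite-state query. Let $d,k\in\mathbb N$ and $w\in\mathbb N\cup\{\infty\}$. There is a Datalog query $G$ such that, for every database $D$:
\begin{itemize}
\item[(a)] if $D\models G$, then $D\land\Sigma\models Q$;
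\item[(b)] if $Q$ has a $(d,k)$-anchored derivation of width at most $w$ from $D$, then $D\models G$.
\end{itemize}
If $w$ is finite, $G$ can be computed from $\Sigma,Q,d,k,w$.
\end{theorem}

Thus $G$ is a Datalog rewriting whenever every database that entails $Q$ admits a derivation as in (b). For derivations without blocks and conjunctive bodies, this is the bounded-depth theorem \cite[Theorem 7]{Mar12}, which covers (T). It also covers (S). Indeed, sticky tgds give a rewriting into a finite union of conjunctive queries. Each disjunct, read as a database, has a derivation of $Q$, and homomorphisms transport derivations without changing depths. Blocks are needed for (G), which we treat in Section 4.

The proof follows the outline of \cite{Mar12}. We add finitely many consequences of $\Sigma$ so that derivations of bounded depth suffice, and we simulate these in Datalog. The consequences used in \cite{Mar12} are built by combining rules along their guards. We have no guards, and use instead residuals of the bodies, in the spirit of the Myhill--Nerode arguments of \cite{Cou,BKR}.

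\subsection{Bounded Depth}

The next lemma is the shape encoding of \cite[Theorem 7]{Mar12}, in the form that we need. Let $\Pi$ be a finite set of Horn rules with function symbols, in which each head variable occurs in the body. Let $\Pi^e(I)$ be the least set of ground atoms that contains $I$ and is closed under those rule instances that map every variable to a term over $\dom(I)$ of depth at most $e$.

\begin{lemma}\label{lem:shape}
For each predicate $G$, the tuples $\bar a$ over $\dom(I)$ with $G(\bar a)\in\Pi^e(I)$ are defined by a Datalog query, computable from $\Pi$, $e$ and $G$.
\end{lemma}

\begin{proof}
The \emph{shape} of a ground term is obtained by replacing each occurrence of an element of $I$ by a hole. Only finitely many shapes have depth at most $e$. Encode $R(\bar t)$ as $R_{\bar s}(\bar a)$, where $\bar s$ lists the shapes of $\bar t$ and $\bar a$ lists the contents of their holes.

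Take a rule and an assignment of shapes of depth at most $e$ to its variables. Replace each variable by its shape, filled with distinct new variables, and encode the atoms. Do this for all rules and assignments, and add rules that copy input atoms to their encodings. The ground instances of the encoded rules are exactly the encodings of the permitted instances of $\Pi$.
\end{proof}

\subsection{Patches and Residuals}

Let $\Phi$ consist of $Q$ and the bodies of $\Sigma$, and let $q$ bound the ranks of their GSO definitions.

A \emph{patch} is a triple $P=(Z,\bar y,\bar u)$. Here $Z$ is a finite instance, $\bar y$ is a tuple of distinct elements called \emph{ports}, which need not occur in $Z$, and $\bar u$ is a tuple over $\bar y\cup\dom(Z)$. We omit $\bar u$ when it is empty. Given an instance $I$ and $\bar a\in\dom(I)^{|\bar y|}$, let $I\oplus_{\bar a}Z$ be the union of $I$ with a copy of $Z$ in which $\bar y$ is replaced by $\bar a$ and all other elements are fresh. Let $\bar u[\bar a]$ be the copy of $\bar u$. For $\varphi\in\Phi$ of arity $|\bar u|$, the \emph{residual} $\varphi/P$ is the query given by
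$$
\bar a\in(\varphi/P)(I)\quad\mbox{iff}\quad \bar u[\bar a]\in\varphi(I\oplus_{\bar a}Z).
$$
Note that $\varphi$ is itself the residual $\varphi/(\emptyset,\bar y,\bar y)$.

For each equivalence relation $\pi$ on the ports, consider the structure with domain $\bar y\cup\dom(Z)$, atoms $Z$ and distinguished elements $\bar y,\bar u$, in which the $\pi$-equivalent ports are merged. The \emph{type} of $P$ is the list of the rank-$q$ theories of these structures. By (G1), there are finitely many types for given lengths of $\bar y$ and $\bar u$.

\begin{lemma}\label{lem:res}
Let $\psi=\varphi/P$ with $\varphi\in\Phi$.
\begin{itemize}
\item[(a)] $\psi$ is a Datalog query, computable from $\varphi$ and $P$.
\item[(b)] $\psi$ depends only on $\varphi$ and on the type of $P$.
\item[(c)] Let $(Z_1,\bar y_1)$ and $(Z_2,\bar y_2)$ have the same type. For all finite $I$ and all $\bar a,\bar b$ over $\dom(I)$, we have $\bar b\in\psi(I\oplus_{\bar a}Z_1)$ iff $\bar b\in\psi(I\oplus_{\bar a}Z_2)$.
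\end{itemize}
\end{lemma}

\begin{proof}
Let $P=(Z,\bar y,\bar u)$.

(a) Read the ports as variables and the other elements of $Z$ as function symbols of arity $0$. Let $\Dom(\bar y)$ say that all of $\bar y$ is in the active domain, which Datalog can express. Give each predicate $R$ of $\sigma$ or of the program $\varphi$ a copy $R'$ with $|\bar y|$ more arguments. Take the rules
$$
\begin{array}{ll}
\Dom(\bar y),R(\bar v)\to R'(\bar y,\bar v)&\mbox{for $R\in\sigma$, with new variables $\bar v$,}\\
\Dom(\bar y)\to R'(\bar y,\bar t)&\mbox{for $R(\bar t)\in Z$,}\\
G'_\varphi(\bar y,\bar u)\to G(\bar y).
\end{array}
$$
Add the rules of $\varphi$, with each atom $R(\bar v)$ replaced by $R'(\bar y,\bar v)$ and with $\Dom(\bar y)$ added to the body. For each value $\bar a$ of $\bar y$, this program runs $\varphi$ on $I\oplus_{\bar a}Z$. Apply Lemma~\ref{lem:shape} with $e=1$.

(b) On a finite instance $I$, apply (G2) to $I$ and the copy of $Z$, with $\pi$ given by the equalities in $\bar a$. Two Datalog queries that agree on finite instances agree on all instances.

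(c) Let $I'=I\oplus_{\bar b}Z$. Then $\bar b\in\psi(I\oplus_{\bar a}Z_i)$ iff $\bar u[\bar b]\in\varphi(I'\oplus_{\bar a}Z_i)$. The tuple $\bar u[\bar b]$ lies in $I'$, so by (G2) the last condition does not depend on $i$.
\end{proof}

We write $\varphi/\tau$ for the residual of $\varphi$ by any patch of type $\tau$.

\subsection{From Anchoring To Flatness}

We now prove Theorem~\ref{thm:main}. A block can see the rest of the instance only through the residuals that hold at its anchors. We introduce rules that test these residuals and produce, in one step, a block of the same type.

\runin{Scripts.} A \emph{script} over the ports $\bar y$ is a finite set $S$ of formal steps $(\rho,\bar u,\bar c)$, with $\rho\in\Sigma$, frontier $\bar u$ and created elements $\bar c$. We require that $S$ has width at most $w$, that no port is created, and that no element is created twice. Let $Z(S)$ be the union of the instantiated heads $H(\bar u,\bar c)$ of these steps.

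For $l\le k$, let $T_l$ be the set of pairs $(\varphi,\tau)$ where $\varphi\in\Phi$, and $\tau$ is the type of a patch $(Z(S),\bar y,\bar u)$ such that $S$ is a script over $l$ ports $\bar y$ and $|\bar u|$ is the arity of $\varphi$. This set is finite.

Let $\Gamma\subseteq T_l$, and let $S$ be a script over $l$ ports $\bar y$. A set $S_0\subseteq S$ \emph{enables} a step $(\rho,\bar u,\bar c)$ with body $\varphi$ when, for some $S'\subseteq S_0$, the triple $(Z(S'),\bar y,\bar u)$ is a patch whose type $\tau$ satisfies $(\varphi,\tau)\in\Gamma$. We call $S$ a \emph{$\Gamma$-script} when every proper subset $S_0$ of $S$ enables a step of $S\setminus S_0$.

\runin{Flat Rules.} For each $l\le k$, each $\Gamma\subseteq T_l$, and each type of a patch $(Z(S),\bar y)$ with $S$ a $\Gamma$-script, choose one such $S$ and form the \emph{flat rule}
$$
\Dom(\bar y)\land\bigwedge_{(\varphi,\tau)\in\Gamma}(\varphi/\tau)(\bar y)\ \to\ \exists\bar z\ Z(S)
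$$
where $\bar z$ lists the elements of $Z(S)$ other than the ports. Its body is a Datalog query by Lemma~\ref{lem:res}. Let $\Sigma'$ consist of $\Sigma$ and these finitely many rules.

Let $\Pi$ contain the programs of $Q$ and of the bodies of $\Sigma'$, with disjoint auxiliary predicates. Add to it the Skolemized rule $G_\varphi(\bar x)\to H(\bar x,\bar f_\rho(\bar x))$ for each $\rho\in\Sigma'$. We let $G$ be the query ``$G_Q\in\Pi^{d+1}(D)$''. It is a Datalog query by Lemma~\ref{lem:shape}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We establish three facts.

\runin{Fact 1.} \emph{Every model $M$ of $\Sigma$ satisfies the flat rules.}

Let $\bar a$ satisfy in $M$ the body of the flat rule for $\Gamma$ and $S$. Start from $S_0=\emptyset$, and add one enabled step at a time until $S_0=S$. We maintain a homomorphism $g:Z(S_0)\to M$ with $g(\bar y)=\bar a$, defined on the ports and on the elements created in $S_0$.

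Suppose that $(\rho,\bar u,\bar c)$ is enabled through $S'\subseteq S_0$ and $(\varphi,\tau)\in\Gamma$. Since $\bar a\in(\varphi/\tau)(M)$, we have $\bar u[\bar a]\in\varphi(M\oplus_{\bar a}Z(S'))$. The identity on $M$ and the map $g$ together send this instance to $M$, so $g(\bar u)\in\varphi(M)$. The map $g$ is not yet defined on $\bar c$, and $M$ satisfies $\rho$, so $g$ extends to the new step. This proves Fact 1.

Item (a) follows. Let $M$ be a model of $\Sigma$ with a homomorphism from $D$. Interpret the auxiliary predicates of $\Pi$ by their least fixed points in $M$. Interpret the Skolem functions by witnesses for the rules of $\Sigma'$, which exist by Fact 1. Every atom derived by $\Pi$ from $D$ then evaluates to a true atom. So $D\models G$ implies $M\models Q$.

\medskip
For item (b), let $J$ be the set of $\sigma$-atoms of $\Pi^{d+1}(D)$ whose terms have depth at most $d+1$. The programs of $Q$ and of the bodies run on $J$ without exceeding this depth. Hence $J\models Q$ implies $D\models G$. Moreover, for each rule $\rho\in\Sigma'$ with body $\varphi$ and head $H$:
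\begin{equation}\label{eq:closed}
\mbox{if $\bar a\in\varphi(J)$ has depth at most $d$, then $H(\bar a,\bar f_\rho(\bar a))\subseteq J$.}
\end{equation}

Fix a $(d,k)$-anchored derivation $I_0\subseteq\dots\subseteq I_n$ of $Q$ from $D$, of width at most $w$. Let $A_s$ consist of $D$ and the heads of the trunk steps up to $s$. Thus $\dom(A_s)$ is the set of anchors in $I_s$. Define $h$ on the anchors as follows. It is the identity on $\dom(D)$, and it maps the nulls created by a trunk step with rule $\rho$ and frontier $\bar a$ to $\bar f_\rho(h(\bar a))$. The map $h$ preserves depth.

\runin{Fact 2.} \emph{For each $s\le n$: (i) $h(A_s)\subseteq J$; and (ii) for every residual $\psi$ of a query of $\Phi$ and every tuple $\bar b$ over $\dom(A_s)$, if $\bar b\in\psi(I_s)$ then $h(\bar b)\in\psi(J)$.}

For $s=0$ this holds because $D\subseteq J$. Let $s>0$, and assume both claims for $s-1$. If step $s$ is in a block, then $A_s=A_{s-1}$. Otherwise its frontier $\bar a\in\varphi(I_{s-1})$ consists of anchors. Then $h(\bar a)\in\varphi(J)$ by (ii), and (\ref{eq:closed}) applies. This proves (i).

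For (ii), let $S_1,\dots,S_p$ be the blocks restricted to the steps up to $s$. Let $\bar a_i$ list the anchors in the frontiers of $S_i$. There are at most $k$ of them, and they lie in $\dom(A_{s-1})$. Each $S_i$ is a script over the ports $\bar a_i$. A null created in a block occurs only in atoms added by that block, and therefore
$$
I_s=A_s\oplus_{\bar a_1}Z(S_1)\oplus_{\bar a_2}\cdots\oplus_{\bar a_p}Z(S_p).
$$

Let $\Gamma_i$ be the set of pairs $(\varphi,\tau)\in T_{|\bar a_i|}$ with $\bar a_i\in(\varphi/\tau)(I_{s-1})$. We claim that $S_i$ is a $\Gamma_i$-script. Given $S_0\subsetneq S_i$, let $t\le s$ be the first step of $S_i\setminus S_0$, with body $\varphi$ and frontier $\bar u$. Let $S'\subseteq S_0$ consist of the steps of $S_i$ before $t$. Then $(Z(S'),\bar a_i,\bar u)$ is a patch, say of type $\tau$. Send the nulls created in $S'$ to their fresh copies, and fix all other elements. This is a homomorphism
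$$
I_{t-1}\to I_{s-1}\oplus_{\bar a_i}Z(S')
$$
because the atoms of $I_{t-1}$ that contain such a null belong to $Z(S')$. Since $\bar u\in\varphi(I_{t-1})$, we get $(\varphi,\tau)\in\Gamma_i$. So $S_0$ enables step $t$, as claimed.

Consequently $\Sigma'$ has a flat rule for $\Gamma_i$ whose head $(Z_i,\bar y)$ has the type of $(Z(S_i),\bar a_i)$. By the induction hypothesis, $h(\bar a_i)$ satisfies the body of this rule in $J$. By (i) and (\ref{eq:closed}), the map $h$ extends to a homomorphism into $J$ from
$$
I'=A_s\oplus_{\bar a_1}Z_1\oplus_{\bar a_2}\cdots\oplus_{\bar a_p}Z_p.
$$
Now let $\bar b\in\psi(I_s)$. Replace each $Z(S_i)$ by $Z_i$, one at a time. Lemma~\ref{lem:res}(c) gives $\bar b\in\psi(I')$, and so $h(\bar b)\in\psi(J)$. This proves Fact 2.

Taking $s=n$ and $\psi=Q$ gives $J\models Q$, which proves item (b).

\runin{Fact 3.} \emph{If $w$ is finite, the flat rules can be computed.}

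Represent a script by the structure with distinguished elements $\bar y$ and one atom $\mathsf{Step}_\rho(\bar u,\bar c)$ per step. The width condition says that this structure has treewidth at most $w$. The other conditions on scripts are first-order, and GSO can quantify over sets $S'$ of steps.

Each atom of $Z(S')$ lies within one step, so each guarded tuple of $Z(S')$ is guarded in the script. A GSO statement about $(Z(S'),\bar y,\bar u)$, with ports merged by $\pi$, thus translates into a GSO formula about the script with $S'$ and $\bar u$ free. We relativize the quantifiers, replace each $\sigma$-atom by a disjunction over the head atoms that can produce it, and read equalities and relations modulo $\pi$.

By (G1), we can therefore express ``$(Z(S'),\bar y,\bar u)$ is a patch of type $\tau$'' for each candidate type $\tau$. Hence we can also express ``$S$ is a $\Gamma$-script''. By (G3), we can decide which pairs belong to $T_l$ and which types are realized by $\Gamma$-scripts. Witnesses are then found by enumeration, and Lemma~\ref{lem:res}(a) provides the bodies. This proves Fact 3, and Lemma~\ref{lem:shape} then computes $G$.
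\end{proof}

\section{Rewritable Classes of Rules}

\subsection{From Piecefulness To Datalog}

\begin{definition}
A derivation is \emph{$d$-pieceful} when the frontier of each step has depth at most $d$ or is contained in the elements of one earlier step. A set $\Sigma$ is $d$-pieceful when all its derivations are.
\end{definition}

For tgds and $d=0$, these are the pieceful sets of \cite{BMT}. Two kinds of rules give examples. A rule is \emph{$d$-shallow} in $\Sigma$ when its frontier has depth at most $d$ in every step of every derivation. A rule with body $\varphi$ is \emph{clique-guarded} when, for all $I$ and all $\bar a\in\varphi(I)$, any two distinct entries of $\bar a$ are adjacent in $I$. For a tgd, this says that the frontier is a clique of the body, a relaxation of guards that comes from \cite{Gra}.

\begin{lemma}\label{lem:piece}
Let $v$ bound the total number of frontier and existential variables in a rule of $\Sigma$.
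\begin{itemize}
\item[(a)] Every finite $d$-pieceful derivation is $(d+1,v)$-anchored with width at most $v$.
\item[(b)] If each rule of $\Sigma$ is clique-guarded or $d$-shallow, then $\Sigma$ is $d$-pieceful.
\end{itemize}
\end{lemma}

\begin{proof}
Given a finite $d$-pieceful derivation, we build a tree of bags. The root holds all the elements of depth at most $d$. Each step is a node that holds its elements. Its parent is the root if its frontier has depth at most $d$, and otherwise an earlier step that contains its frontier.

Every atom lies in a bag. Going up from a bag that contains an element $u$, we stay in bags that contain $u$ until we reach the root or the step that created $u$. If $u$ is a null of depth at most $d$, that step is a child of the root. So the tree is a tree decomposition of the result.

(a) Let the trunk consist of the children of the root. Let the blocks be the subtrees rooted at its grandchildren. The anchors are then the elements of depth at most $d+1$. The frontier of the top step of a block lies in a trunk step, so it consists of at most $v$ anchors. Every other element of the block is created in the block. The subtree itself witnesses the width.

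(b) Use induction on the length of the derivation. If the next frontier has depth above $d$, then its rule is clique-guarded, so the frontier is a clique. It lies in a bag of the decomposition above, and this bag is not the root.
\end{proof}

Theorem~\ref{thm:main} now gives the following strengthening of \cite[Theorem 8]{Mar12}.

\begin{theorem}\label{thm:piece}
Given $d$, a finite $d$-pieceful set $\Sigma$ of finite-state rules, and a Boolean finite-state query $Q$, one can compute a Datalog rewriting for $(\Sigma,Q)$. This applies whenever each rule of $\Sigma$ is clique-guarded or $d$-shallow.
\end{theorem}

Frontier-guarded tgds are clique-guarded. The other rules of a nearly frontier-guarded set \cite{GRS} are $0$-shallow. Under (T), all rules are $d$-shallow for some $d$ \cite{Mar09}. Theorem~\ref{thm:piece} covers these cases, and also sets in which the two kinds of rules feed each other.

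\runin{Transitive Relations.} Suppose that some binary predicates are declared transitive, so that only models in which they are transitive are considered. Following \cite{ABBV}, a tgd is \emph{base frontier-guarded} when its frontier has at most one variable, or lies in a body atom whose predicate is not declared transitive.

\begin{corollary}
Given finitely many base frontier-guarded tgds with transitivity declarations, and a Boolean union of conjunctive queries, one can compute a Datalog rewriting. The data complexity of this problem is \textsc{Ptime}-complete.
\end{corollary}

\begin{proof}
Let $I^+$ be $I$ with the declared predicates closed transitively. For a union of conjunctive queries $\varphi$, let $\varphi^+(I)=\varphi(I^+)$. Reachability is definable in Datalog and in monadic second-order logic, so $\varphi^+$ is finite-state. Let $\Sigma^+$ be obtained by replacing each body $\varphi$ by $\varphi^+$. Its rules are clique-guarded, since the closure adds no guard atom.

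If $I$ satisfies $\Sigma^+$, then $I^+$ is a transitive model of $\Sigma$. Conversely, a transitive model $M$ of $\Sigma$ equals $M^+$, and so satisfies $\Sigma^+$. Hence $Q$ is entailed under $\Sigma$ and transitivity iff $D\land\Sigma^+\models Q^+$. Apply Theorem~\ref{thm:piece} with $d=0$. Hardness already holds for a subclass \cite[Figure 1]{ABBV}.
\end{proof}

\subsection{Adding the Egds}

We now consider \emph{tgds and egds with side conditions}, of the forms
$$
B(\bar x,\bar y)\land\chi(\bar x)\to\exists\bar z\ H(\bar x,\bar z)
\qquad\mbox{and}\qquad
B(\bar x,\bar y)\land\chi(\bar x)\to x_1=x_2.
$$
Here $B$ is a finite set of atoms that contains all of $\bar x$, the query $\chi$ is finite-state, and $\bar x=(x_1,x_2)$ in an egd. As in the basic setting of \cite{Mar12}, egds may identify database elements.

\begin{definition}
A set of such dependencies is \emph{nearly frontier-guarded} when some argument positions of predicates can be declared \emph{safe} so that, in each dependency:
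\begin{itemize}
\item every variable at a safe position of $H$ is in $\bar x$ and occurs at a safe position of $B$;
\item one atom of $B$ contains all of $\bar x$, or each variable of $\bar x$ occurs at a safe position of $B$.
\end{itemize}
\end{definition}

This extends the class of \cite{GRS} with side conditions, with egds, and with existential variables in unguarded rules. The example of the introduction qualifies, with the position of $A$ declared safe.

\begin{theorem}\label{thm:egd}
Given a finite nearly frontier-guarded set $\Sigma$ of tgds and egds with finite-state side conditions, and a Boolean finite-state query $Q$, one can compute a Datalog rewriting for $(\Sigma,Q)$.
\end{theorem}

\begin{proof}
As in \cite{Mar09}, we record equalities in a new binary predicate $\Eq$. For an instance $I$ over $\sigma\cup\{\Eq\}$, let $\approx$ be the equivalence relation generated by $\Eq$. Let $I/{\approx}$ be the quotient of the $\sigma$-part of $I$. For a finite-state query $\varphi$, let $\varphi^\approx(I)$ contain the tuples whose classes satisfy $\varphi$ in $I/{\approx}$.

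The query $\varphi^\approx$ is finite-state. In Datalog, compute $\approx$, close copies of the $\sigma$-relations under it, run $\varphi$ on the copies, and close the answers under it. In GSO, the relation $\approx$ is definable, and every guarded tuple of the quotient is the image of a guarded tuple of the $\sigma$-part. So it suffices to relativize the quantifiers of $\varphi$ to the $\sigma$-part, and to read equalities and relations modulo $\approx$.

Let $\Sigma^\approx$ be obtained by replacing each body $\varphi=\exists\bar y\,(B\land\chi)$ by $\varphi^\approx$, and each head $x_1=x_2$ by $\Eq(x_1,x_2)$. A model of $\Sigma$ becomes a model of $\Sigma^\approx$ when $\Eq$ is interpreted as the identity. So $D\land\Sigma^\approx\models Q^\approx$ implies $D\land\Sigma\models Q$, for each database $D$ over $\sigma$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:piece}(a), it remains to show that $D\land\Sigma\models Q$ implies that $Q^\approx$ has a $0$-pieceful derivation from $D$.

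Run $\Sigma^\approx$ from $D$, using only frontiers that lie in $\dom(D)$ or in an earlier step, and eventually applying every applicable pair of this kind. Let $I$ be the union of this derivation. By the first condition of the definition and induction on the steps, every element at a safe position is equivalent to an element of $D$.

Suppose that a tuple of classes satisfies a body $\varphi$ in $I/{\approx}$. By the second condition, it has representatives $\bar a$ that lie in one atom of $I$ or in $\dom(D)$. In both cases $\bar a$ is a permitted frontier, and $\bar a\in\varphi^\approx(I)$. So the step was applied, and the head holds in $I/{\approx}$. Thus $I/{\approx}$ is a model of $\Sigma$ into which $D$ maps. Hence $I\models Q^\approx$, and a finite prefix of the derivation is as required.
\end{proof}

\section{From Treewidth To Datalog}

In this section $\Sigma$ is a finite set of tgds, and $r\ge1$ bounds the size of their frontiers. Given a set of atoms with some designated variables, a \emph{piece} is a maximal subset that is connected through shared designated variables \cite{BLMS}. An atom without such variables is a piece by itself.

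\subsection{The Case of Universal Models}

\begin{definition}
The set $\Sigma$ \emph{preserves treewidth} when there is a function $f:\mathbb N\to\mathbb N$ such that every database $D$ over $\sigma$ has a universal model of treewidth at most $f(\tw(D))$.
\end{definition}

These universal models need not result from a derivation, and $f$ need not be known.

\begin{theorem}\label{thm:tw}
A finite set $\Sigma$ of tgds preserves treewidth iff it is logically equivalent to a finite set of clique-guarded tgds. Given such a set $\Sigma$ and a Boolean finite-state query $Q$, one can compute a Datalog rewriting for $(\Sigma,Q)$.
\end{theorem}

\begin{proof}
Under clique-guarded tgds, the frontier of each step lies in a bag of any tree decomposition of the current instance. We can attach the elements of the step to it as a new bag. So a chase has treewidth at most $\max(\tw(D),v)$, with $v$ as in Lemma~\ref{lem:piece}.

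The last sentence of the theorem follows from the first. Logical equivalence is semi-decidable, so we can search for an equivalent finite clique-guarded set and apply Theorem~\ref{thm:piece}.

Assume now that $\Sigma$ preserves treewidth. Let $\Sigma_c$ be the set of all clique-guarded tgds implied by $\Sigma$. A \emph{walk} is a sequence of elements in which consecutive ones are equal or adjacent.

\runin{Fact 1.} \emph{Let $K$ result from a finite $\Sigma_c$-derivation from $I$. Every walk of $K$ between two elements of $I$ has a subsequence, with the same ends, that is a walk of $I$.}

It suffices to treat one step. The step adds no edge between old elements. A walk enters and leaves the new nulls through the frontier, which was already a clique. So the new nulls can be deleted from the walk. This proves Fact 1.

\medskip
Given a database $D$ and a finite instance $p$, call the elements of $p$ outside $D$ its \emph{unknowns}. We take them to be distinct from all nulls. Say that $p$ is \emph{certain} for $D$ when it maps, fixing $\dom(D)$, into a $\Sigma$-chase of $D$. Equivalently, $\Sigma$ implies the tgd $D\to p$. We prove the following statement.
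\begin{itemize}
\item[$(*)$] If $p$ is certain for $D$, then $p$ maps, fixing $\dom(D)$, into the result of a finite $\Sigma_c$-derivation from $D$.
\end{itemize}
This suffices. The head of each tgd of $\Sigma$ is certain for its body, so by $(*)$ a finite subset of $\Sigma_c$ implies $\Sigma$.

We use induction on the number $n$ of unknowns, for all $D$ at once. Derivations can be concatenated, so we may assume that $p$ is a single piece with respect to its unknowns. If the elements of $D$ in $p$ are pairwise adjacent in $D$, then $D\to p$ belongs to $\Sigma_c$, and we are done. If $p[z\mapsto a]$ is certain for some unknown $z$ and some $a\in\dom(D)$, the induction hypothesis applies. We assume that neither case holds, and derive a contradiction.

Let $x,y$ be distinct elements of $D$ that occur in $p$ and are not adjacent in $D$. Take new elements $x_1,\dots,x_m,y_1,\dots,y_m$, and let
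$$
D_m=\bigcup_{i,j\le m}D[x\mapsto x_i,\,y\mapsto y_j],\qquad p_{ij}=p[x\mapsto x_i,\,y\mapsto y_j].
$$
No atom of $D_m$ contains two of the new elements, so $\tw(D_m)\le|\dom(D)|$. Hence there is $w$, independent of $m$, such that $D_m$ has a universal model $U$ with $\tw(U)\le w$.

Let $C=\bigcup_s I_s$ be a $\Sigma$-chase of $D_m$. A \emph{match for $(i,j)$} is a homomorphism $p_{ij}\to C$ that fixes $\dom(D_m)$. Every match sends all the unknowns to nulls. Otherwise, extend the map $x_i\mapsto x$, $y_j\mapsto y$ to a homomorphism from $C$ to a chase of $D$. Composing it with the match would show that some $p[z\mapsto a]$ is certain for $D$.

\runin{Fact 2.} \emph{Each null of $C$ is used by matches for at most $L=r^{2n}$ pairs $(i,j)$.}

Measure the distance from an unknown to $x$ along the paths of $p$ whose vertices, other than $x$, are unknowns. Since $p$ is a piece, this distance is between $1$ and $n$. For a null $b$, let $X_\ell(b)$ be the set of indices $i$ such that some match for some $(i,j)$ sends to $b$ an unknown at distance at most $\ell$. We show that $|X_\ell(b)|\le r^\ell$ by induction on $\ell$. The set $X_0(b)$ is empty.

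Let step $s$ create $b$, and let $i\in X_\ell(b)$ be witnessed by a match for $(i,j)$ and an unknown $z$. Since $C$ is also a universal model of $I_s$, the instance $p_{ij}[z\mapsto b]$ is certain for the database $I_s$. It has $n-1$ unknowns. By $(*)$ for $n-1$, there are a finite $\Sigma_c$-derivation from $I_s$, with result $K$, and a homomorphism $g:p_{ij}\to K$ that fixes $\dom(D_m)$ and has $g(z)=b$. Since $C$ satisfies $\Sigma_c$, there is a homomorphism $e:K\to C$ that fixes $\dom(I_s)$. Then $e\circ g$ is a match for $(i,j)$.

The image under $g$ of a shortest path from $z$ to $x_i$ is a walk of $K$ from $b$ to $x_i$. By Fact 1, a subsequence of it is a walk of $I_s$. This walk starts at a null created by step $s$ and ends in $D_m$. So it visits an element $a$ of the frontier of step $s$. There are two cases. Either $a=x_i$, or $a=g(z')$ for an unknown $z'$ at distance at most $\ell-1$. In the second case $e(g(z'))=a$, so $a$ is a null and $i\in X_{\ell-1}(a)$.

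Each of the at most $r$ frontier elements thus accounts for at most $r^{\ell-1}$ indices $i$, and $|X_\ell(b)|\le r^\ell$. The same argument applies to $y$ and $j$. This proves Fact 2.

\medskip
Each $p_{ij}$ is certain for $D_m$. Choose a homomorphism $p_{ij}\to U$ that fixes $\dom(D_m)$, and let $Z_{ij}$ be the image of the unknowns. Composing with one fixed homomorphism $U\to C$ over $D_m$ turns all these maps into matches. So the sets $Z_{ij}$ avoid $\dom(D_m)$, and by Fact 2 each element of $U$ lies in at most $L$ of them. Each set has at most $n$ elements. We can therefore select greedily at least $m^2/(nL+1)$ pairs whose sets are pairwise disjoint.

If $n=0$, then $x_i$ and $y_j$ are adjacent in $U$. Otherwise $Z_{ij}$ is connected and adjacent to both. Contracting the selected sets gives a minor of $U$ with $2m$ vertices and at least $m^2/(nL+1)$ edges. Hence $m\le 2w(nL+1)$. This fails for large $m$.
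\end{proof}

\subsection{The Case of an Input Schema}

Theorem~\ref{thm:tw} uses databases over all the predicates of $\Sigma$. Often only some predicates $\sigma_0\subseteq\sigma$ occur in the data, and then more sets of tgds have chases of small treewidth. An example, for $\sigma_0=\{A,E\}$, is the following pair of tgds, which builds a copy of a graph:
$$
A(x)\to\exists x'\,C(x,x'),\qquad E(x,y),C(x,x'),C(y,y')\to E'(x',y').
$$

The \emph{star} $S_m$ has a centre $c$ and leaves $1,\dots,m$. It contains all the $\sigma_0$-atoms over $\{c,i\}$, for each leaf $i$. This is a variant of the critical instance of \cite{Mar09}, and $\tw(S_m)\le1$.

\begin{theorem}\label{thm:star}
Let $\Sigma$ be a finite set of tgds. If $\tw(\Ch(S_m))<m$ for some $m\ge1$, then $(\Sigma,Q)$ has a Datalog rewriting over $\sigma_0$ for every Boolean finite-state query $Q$. In particular, this holds if $\tw(\Ch(D))$ is bounded by a function of $\tw(D)$ on the databases over $\sigma_0$.
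\end{theorem}

\begin{proof}
Split each tgd into one tgd per piece of its head, with respect to the existential variables. The new set is equivalent to $\Sigma$. Its Skolem chase embeds in the old one: complete the arguments of each Skolem term using the first body match that creates it. So we may assume that each head is a single piece. In a step that creates nulls, these nulls are then connected, and each frontier element is adjacent to one of them. In any other step, the frontier lies in one atom.

Let $N$ be the set of elements of $\Ch(S_1)$ that contain the leaf as a subterm. Each null of $N$ is connected, through the nulls created with it, to one of its arguments in $N$. So $N$ is connected. Let $\partial$ be the set of elements outside $N$ that belong to a common step with an element of $N$. The nulls created by such a step are in $N$, so each element of $\partial$ is adjacent to $N$.

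The instance $\Ch(S_m)$ contains $m$ copies of $\Ch(S_1)$. They share $\partial$, and their copies of $N$ are disjoint. If $|\partial|\ge m$, contracting the copies of $N$ gives a $K_{m,m}$ minor, against the hypothesis. So $\partial$ is finite. Let $d$ bound the depths of its elements, and call a term \emph{deep} when its depth exceeds $d$.

Let $D$ be any database over $\sigma_0$. The \emph{support} of a term of $\Ch(D)$ is the set of elements of $D$ that occur in it. The support of a step is the union of the supports of its elements. We claim that a deep element $t$ of a step has the same support as the step. Otherwise, take $a$ in the support of the step but not in that of $t$. Map $a$ to the leaf and the rest of $\dom(D)$ to $c$. This is a homomorphism $D\to S_1$. Its extension to the Skolem chases sends $t$ to a deep element of $\partial$, which is impossible.

A term of depth $d+1$ has a support of size at most $r^{d+1}$. A deeper term shares its creating step with a deep argument, so the two have the same support. By induction, every deep term has a support of size at most $r^{d+1}$.

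Now take a finite prefix of the derivation of $\Ch(D)$. Put in the trunk the steps that have no deep element, and group the other steps into blocks by their support. The anchors are the terms that are not deep. Consider a frontier element in the block with support $T$. If it is deep, then it has support $T$, and it was created in this block. Otherwise it is a term over $T$ of depth at most $d$. Since $|T|\le r^{d+1}$, the number of these terms is bounded by some $k$ that does not depend on $D$. So the prefix is $(d,k)$-anchored, and Theorem~\ref{thm:main} applies with $w=\infty$.
\end{proof}

The threshold $m$ cannot be relaxed to $m+O(1)$. Under weakly guarded tgds, the chase of $D$ has treewidth at most $|\dom(D)|$ plus a constant. Some fixed weakly guarded set, with a fixed atomic query, is \textsc{Exptime}-hard in data complexity \cite{CGK}, and so has no Datalog rewriting.

\subsection{Two Limits}

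\begin{proposition}
Some Datalog query has no Datalog rewriting under the single tgd $S(x,y)\to\exists z\,S(y,z)$.
\end{proposition}

\begin{proof}
Let $D_n$ be an $S$-path $0,\dots,n+1$ with unary marks on $0$ and $n$. Its extension to an infinite path is a universal model. On this path, a Datalog query with one binary predicate per state can simulate a two-counter machine from the counter values $(n,0)$. For a suitable machine, halting is undecidable as a function of $n$ \cite{Min}. A rewriting would decide it.
\end{proof}

\begin{proposition}
There are a finite set $\Sigma$ of tgds, a conjunctive query $Q$, a schema $\sigma_0$ and a function $f$ with the following properties. Every database $D$ over $\sigma_0$ has a universal model of treewidth at most $f(\tw(D))$, but $(\Sigma,Q)$ has no Datalog rewriting over $\sigma_0$.
\end{proposition}

\begin{proof}
Let $\sigma_0=\{S,T,E,F\}$ and $Q=\exists u,a\ M(u,a)\land T(a)$. Let $\Sigma$ consist of
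$$
\begin{array}{ll}
S(a)\to\exists u\ N(a,u),M(u,a)&
N(a,u),E(a,x)\to C(u,x)\\
M(u,a),F(a,b),C(u,b)\to\exists u'\ X(u,b,u'),M(u',b)\quad&
M(u,b)\to X(u,b,u)\\
X(u,b,u'),C(u,x),E(b,x)\to C(u',x)&
X(u,b,u'),M(u,x)\to M(u',x).
\end{array}
$$
A \emph{list} of $D$ is a nonempty sequence $\langle a_1,\dots,a_j\rangle$ of distinct elements such that $S(a_1)$ holds, $E(a_l,a_i)$ holds for all $l<i$, and each $a_i$ with $i>1$ is an $F$-successor of an earlier entry. Let $U$ extend $D$ with the lists as new elements, and with these atoms:
\begin{itemize}
\item $N(a,\langle a\rangle)$ when $S(a)$ holds, and $X(u,b,ub)$ when $u$ and its extension $ub$ are lists;
\item $M(u,b)$ and $X(u,b,u)$ when $b$ is an entry of $u$;
\item $C(u,x)$ when $E(a,x)$ holds for all entries $a$ of $u$.
\end{itemize}
The instance $U$ satisfies the six rules. For the rule that creates $u'$, take $u'=u$ if $b$ is an entry of $u$, and $u'=ub$ otherwise. It is universal: map the lists, by induction on their length, to witnesses of the two existential rules. The four other rules then force the remaining atoms.

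The elements of $D$ that occur in an atom of $U$, directly or inside lists, form a clique of $D$. Take an optimal tree decomposition of $D$, and add each list to all the bags that contain its entries. This is a tree decomposition of $U$, and its width is bounded by a function of $\tw(D)$.

Suppose that a rewriting has at most $v$ variables per rule, and let $k=v+1$. Let $D_k$ consist of $S(1)$, $T(k)$, the atoms $F(i,i+1)$ for $i<k$, and the atoms $E(i,j)$ for $i<j\le k$. The list $\langle1,\dots,k\rangle$ shows that $D_k$ is accepted.

We unfold a proof tree for this, as in \cite{FV}. Give each rule application its own copies of its elements, and share with its parent only those of its head. The input atoms form an accepted database $W$ over $\sigma_0$ that has $\tw(W)<v$ and maps to $D_k$. Since $W$ entails $Q$, one of its lists contains an $F$-path from an $S$-element to a $T$-element. This path maps onto $1,\dots,k$, so the list has at least $k$ entries. They form a clique, and so $\tw(W)\ge v$, a contradiction.
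\end{proof}

\section{Conclusion and Future Work}

We close with the two directions considered in \cite{Mar12}.

\runin{Scope.} Anchoring gives one proof of Datalog rewritability for (S), (T) and (G). It also covers finite-state queries and bodies, pieceful rules, nearly frontier-guarded egds, and transitive relations outside guards. For tgds, a treewidth bound in terms of the treewidth of the database is sufficient in two settings: for universal models over the full schema, and for the Skolem chase over any input schema. We do not claim that anchoring is necessary for rewritability. In particular, we have not treated warded rules, whose rewritings rest on a different argument \cite{BGPS}.

\runin{Cost.} Our rewritings go through GSO types, and we prove no elementary bound on their size. Theorem~\ref{thm:star}, and Theorem~\ref{thm:main} with $w=\infty$, assert existence only. In general, existence is weaker than computability \cite{CLT}. It would be useful to make Theorem~\ref{thm:star} effective, and to find rewritings of optimal size when the side conditions are regular path queries.

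\end{document}
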